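\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,thmtools,thm-restate}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary,numberwithin=theorem]{corollary}
\declaretheorem[name=Lemma]{lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dsep}{\perp_d}

\title{Two Short Arguments Connect Counterfactual Fairness\\ to Target Risk and Group Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor is counterfactually fair when changing a person's protected class would leave its output unchanged. Anthis and Veitch (2023) state two principal theorems about such predictors. One says that the best of them on selected data is optimal in the unselected population. The other says when counterfactual fairness coincides with demographic parity, equalized odds, or calibration. In this paper, we simplify the proofs. First, we prove the optimality theorem at full strength, and for every nonnegative loss, without identifying any optimal predictor. The key point is that in the target population every predictor is a lottery over fair ones. Second, one argument gives both directions of the criteria for demographic parity and equalized odds. Third, we show that the criterion for calibration is false as stated, in both directions. We prove it for predictors that are fitted conditional probabilities, in a class of graphs that includes all three of the original examples.
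\end{abstract}

\section{Introduction}

Decisions about loans, jobs, and medical care increasingly rest on learned predictors, and these are audited with group metrics such as demographic parity and equalized odds. Counterfactual fairness \cite{kusner} asks about individuals instead: would this person have received the same prediction as a member of another group? Since data do not answer that question directly, it matters what the standard costs in accuracy and which group metric reflects it.

Anthis and Veitch \cite{av} address both issues through the causal graph of the data. Their Theorem~1 concerns accuracy. Its proof represents fair predictors as functions of an invariant feature, using a lemma of \cite{veitch}. It then identifies the risk minimizers as conditional expectations and compares these by Bayes' theorem and d-separation. Their Theorem~2 concerns group metrics. Its proof substitutes the invariant feature for the predictor and treats the metrics one at a time, with five cases about paths for equalized odds and five more for calibration. It does not argue that a predictor satisfying the metric is fair.

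We keep their numbering of the two theorems and make three contributions:
\begin{enumerate}
\item We prove Theorem~\ref{thm:risk} by comparing risks directly. The representation lemma, the formula for the minimizers, the Bayes computation, and d-separation all drop out, and so does the assumption that the loss is proper.
\item We prove the first two parts of Theorem~\ref{thm:group} together, in both directions, in one paragraph. Like the original proof, ours uses the classical soundness of d-separation. We include a short proof of the case needed (Lemma~\ref{lem:sound}), so no theorem is imported.
\item We do not prove the third part as published, because it is false (Examples~\ref{ex:one} and~\ref{ex:two}). We prove a statement that contains what the original argument establishes (Theorem~\ref{thm:group}, part 3), and we recover the two-way equivalence for fitted scores (Corollary~\ref{cor:fitted}).
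\end{enumerate}

\section{Related work}

Counterfactual fairness was introduced by Kusner et al.\ \cite{kusner}. Veitch et al.\ \cite{veitch} defined the invariant component of the features and derived independence and transfer results for two particular graphs. The closest work is \cite{av}, which extends those results, and we know of no other proof of its two theorems. Fawkes and Evans \cite{fawkes} showed that independences can be derived from potential outcomes without constructing the invariant component. We use potential outcomes in the same way to compare risks. Our other two steps for Theorem~\ref{thm:risk} are familiar in other settings: reweighting covariates preserves a pointwise optimum (see \cite{shimodaira}), and a randomized rule is no better than its best fixed seed.

Whether a group metric can certify counterfactual fairness has been debated. Rosenblatt and Witter \cite{rw} argue for a near equivalence with demographic parity, while Silva \cite{silva} and Fawkes and Evans \cite{fawkes} show that independence alone does not imply invariance. On calibration, Liu et al.\ \cite{liu} connect the metric to risk minimization. Pfohl et al.\ \cite{pfohl} observe that independence of label and group given the features calibrates the Bayes score but need not calibrate other predictors. That observation underlies part 3 of Theorem~\ref{thm:group} and Example~\ref{ex:one}.

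Soundness of d-separation is due to Verma and Pearl \cite{verma}. Our proof of it splits the noise variables into two disjoint sets, an idea developed in the theory of structural independence \cite{garrabrant,mayer}. Chains of shared unblocked ancestors, which we use to find the split, also appear in Zhang et al.\ \cite{zhang}. We claim no novelty for Lemma~\ref{lem:sound}.

\section{Preliminaries and Examples}

We work with a structural causal model on a finite directed acyclic graph. Each node is a measurable function of its parents and its own noise, the noises are independent, and all spaces are standard Borel. The protected class $A\in\{0,1\}$ has no parents and takes both values with positive probability. The label is $Y\in\{0,1\}$. The features are $X=(W,V)$, where $W$ and $V$ are the nodes called $X^\perp_A$ and $X^\perp_Y$ in \cite{av}. We write $X(a)$ for the features when $A$ is set to $a$.

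Selection is described by a possibly empty set $S$ of further binary nodes without children. The event $S=1$, that all of them equal one, has positive probability. The \emph{target distribution} $Q$ is the law of the model, and the \emph{training distribution} is $P=Q(\,\cdot\mid S=1)$. The symbol $\perp$ denotes independence under $P$.

\begin{defn}[Fairness]
A predictor $f$ is \emph{counterfactually fair}, or simply \emph{fair}, if $f(X(0))=f(X(1))$ $Q$-almost surely. It satisfies \emph{demographic parity} if $f(X)\perp A$, \emph{equalized odds} if $f(X)\perp A\mid Y$, and \emph{calibration} if $Y\perp A\mid f(X)$.
\end{defn}

The three causal contexts of \cite{av} are the following, where a dash is an edge that may point either way:
\begin{align*}
&\text{(a) measurement error:} && W - \tilde Y\to Y\leftarrow A\to V,\\
&\text{(b) selection on label:} && W - Y\to S\leftarrow A\to V,\\
&\text{(c) selection on predictors:} && Y - W\to S\leftarrow A\to V.
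\end{align*}

\section{Counterfactual fairness and target risk}

Fix a measurable loss $\ell$ with values in $[0,\infty]$. Write $R_P(f)=\E_P[\ell(f(X),Y)]$, and define $R_Q$ likewise. Proper scoring rules are covered after adding a constant, since they satisfy $\ell(t,y)\ge\ell(y,y)$. The zero-one loss is covered too.

\begin{restatable}{theorem}{thmrisk}\label{thm:risk}
Let $f^*$ minimize $R_P$ among fair predictors. Then $f^*$ minimizes $R_Q$ among all predictors in each of these cases:
\begin{enumerate}
\item The graph is \textup{(b)}, and $Y$ has the same law under $P$ and $Q$.
\item The graph is \textup{(c)}, $Q(S=1\mid W)>0$ almost surely, and $R_P(f^*)<\infty$.
\end{enumerate}
\end{restatable}

The two provisos in case 2 are implicit in \cite{av}, where $f^*$ is defined as \emph{the} training minimizer. On values of $W$ that are never selected, $f^*$ could be replaced by any constant. If the minimal risk were infinite, every fair predictor would attain it.

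The proof, in the appendix, has a simple outline. For fair predictors, selection only multiplies the loss by a positive function of $W$, and this does not change the winner. An unfair predictor can do no better in the target distribution, because there $V$ is just a random seed.

\section{Counterfactual fairness and group metrics}

We now allow any graph containing $A$, $Y$, $W$, and $V$. The two feature nodes have the meaning given to them in \cite{av,veitch}:
\begin{itemize}
\item $W$ is the whole unaffected part of $X$. It is not a descendant of $A$, and $f$ is fair exactly when $f(X)$ is $Q$-almost surely a function of $W$.
\item $V$ is the affected part. It is a descendant of $A$ and not of $Y$.
\end{itemize}
The first property is the definition of $X^\perp_A$. We need no existence result for such a variable, since the theorem of \cite{av} assumes a graph that has it as a node.

\begin{defn}[Separation]\label{def:sep}
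An interior node of a path is a \emph{collider} if both adjacent edges point into it. Given a set $C$, a non-collider \emph{blocks} the path if it lies in $C$. A collider blocks the path if neither it nor any of its descendants lies in $C$. A path with no blocking node is \emph{open}. We write $x\dsep y\mid C$ if no path from $x$ to $y$ is open. For a set in place of $x$, this is required of every member.
\end{defn}

A path is blocked given $\{z\}\cup S$ exactly when a node other than $z$ blocks it, or it is otherwise open and has $z$ as a non-collider. These are the two alternatives spelled out in Theorem~2 of \cite{av}, with $z=Y$ or $z=W$. With the standard meaning of blocking, the three path conditions there are thus
\[
W\dsep A\mid S,\qquad W\dsep A\mid Y,S,\qquad Y\dsep A\mid W,S.
\]
The informal account of blocking in \cite{av} does not mention descendants of colliders. Example~\ref{ex:three} shows that they must be included.

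\begin{restatable}{lemma}{lemsound}\label{lem:sound}
Let $Z$ be empty or a single node outside $S$, and let $x,y$ be distinct nodes outside $Z\cup S$. If $x\dsep y\mid Z,S$, then $x\perp y\mid Z$.
\end{restatable}

The hypothesis in \cite{av} is faithfulness between $A$, $Y$, and $f(X)$, with the predictor located in the graph at the features on which it is based. We use the following part of that hypothesis.

\begin{defn}[Faithfulness]
The \emph{base} $B$ of $f$ is the first of $\{W\}$, $\{V\}$, $\{W,V\}$ of which $f(X)$ is $Q$-almost surely a function. The predictor is \emph{faithful} if it satisfies demographic parity only when $B\dsep A\mid S$, equalized odds only when $B\dsep A\mid Y,S$, and calibration only when $Y\dsep A\mid B,S$.
\end{defn}

\begin{restatable}{theorem}{thmgroup}\label{thm:group}
Let $\mathcal F$ be any class of faithful predictors with at least one fair member. Then:
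\begin{enumerate}
\item Fairness and demographic parity coincide on $\mathcal F$ if and only if $W\dsep A\mid S$.
\item Fairness and equalized odds coincide on $\mathcal F$ if and only if $W\dsep A\mid Y,S$.
\item Suppose $f\in\mathcal F$ is fair and $P(Y=1\mid W)$ is a function of $f(X)$. Then $f$ is calibrated if and only if $Y\dsep A\mid W,S$.
\end{enumerate}
\end{restatable}

Parts 1 and 2 are the published statements. The published part 3 says that fairness and calibration coincide exactly when $Y\dsep A\mid W,S$. Its proof conditions on $W$ in place of $f(X)$, which is valid when $f(X)$ is a one-to-one function of $W$. Our part 3 includes that case.

The two-way equivalence does hold for a natural class of predictors. Call $f$ a \emph{fitted score} if $f(X)=P(Y=1\mid B)$ $P$-almost surely, where $B$ is its base. Such a score is the result of minimizing a strictly proper loss over all functions of $B$.

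\begin{restatable}{corollary}{corfitted}\label{cor:fitted}
Suppose $V$ has no children and $Q(S=1\mid X)>0$ almost surely. Let $\mathcal F$ be a class of faithful fitted scores with at least one fair member. Then fairness and calibration coincide on $\mathcal F$ if and only if $Y\dsep A\mid W,S$.
\end{restatable}

Each of the three contexts has just one path to inspect. Among faithful predictors, fairness is demographic parity in (a), where $Y$ is a collider between $W$ and $A$. It is equalized odds in (b), where $Y$ is a non-collider between them. In (c), $W$ is a non-collider between $Y$ and $A$, so fairness is calibration under the hypotheses of Corollary~\ref{cor:fitted}.

\section{Counterexamples}

In each example, $A$ is uniform on $\{0,1\}$, and $V=A\oplus N$ for an independent bit $N$ that equals one with probability $1/4$. Since $V(1)=1-V(0)$, a predictor is fair exactly when $f(W,0)=f(W,1)$ almost surely, so $W$ is the whole unaffected part of $X$. Each example also satisfies $Y\perp X\mid W,A$, the ``purely spurious'' assumption of \cite{av}.

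\begin{example}[Fair but not calibrated]\label{ex:one}
Take graph (c) with $W\to Y$, so that $Y\dsep A\mid W,S$. Let $W$ be uniform on $\{0,1,2\}$, with $Q(Y=1\mid W)$ equal to $1/5$, $3/5$, $4/5$ respectively. Select with probability $1$ if $(A,W)=(1,2)$ and with probability $1/2$ otherwise. The classifier $D=\mathbf 1\{W\ge1\}$ is fair, and no classifier is more accurate. Under $P$, the values of $W$ have weights $1:1:1$ when $A=0$ and $1:1:2$ when $A=1$. This gives:
\begin{center}
\begin{tabular}{cccc}
\toprule
$a$ & $P(D=1\mid A=a)$ & $P(D=1\mid Y=1,A=a)$ & $P(Y=1\mid D=1,A=a)$\\
\midrule
$0$ & $2/3$ & $7/8$ & $7/10$\\
$1$ & $3/4$ & $11/12$ & $11/15$\\
\bottomrule
\end{tabular}
\end{center}
So $D$ satisfies none of the three metrics. It is faithful and not calibrated.
\end{example}

\begin{example}[Calibrated but not fair]\label{ex:two}
Take the graph $A\to V\to S\leftarrow W\to Y$, where again $Y\dsep A\mid W,S$. Let $W$ be a uniform bit, and let $Y$ be $W$ flipped with probability $1/4$. Select with probability $1$ if $V=W$ and $1/3$ otherwise. Under $P$, the sequence $A,V,W,Y$ is a Markov chain that flips with probability $1/4$ at each step. Thus $D=V$ is calibrated, and it is unfair. It is faithful because $Y\dsep A\mid V,S$ and the other two metrics fail: $A$ and $V$ have odds ratio $9$, with or without conditioning on $Y$. The same holds for the fitted score $P(Y=1\mid V)=(3+2V)/8$, so the hypothesis on $V$ in Corollary~\ref{cor:fitted} cannot be dropped.
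\end{example}

\begin{example}[Descendants of colliders matter]\label{ex:three}
Take the edges $A\to M\leftarrow W$, $M\to Y$, and $A\to V$, with no selection. Let $W$ be a uniform bit, $M=A+W$, and $Q(Y=1\mid M)=(M+1)/4$. The only path from $W$ to $A$ has an unconditioned collider other than $Y$. Yet the fair predictor $D=W$ violates equalized odds, since $P(D=1\mid Y=1,A=a)$ is $2/3$ for $a=0$ and $3/5$ for $a=1$.
\end{example}

\section{Discussion}

The optimality theorem of \cite{av} rests on two closure properties of fair predictors: they can be spliced along $W$, and they include every predictor with $V$ held fixed. Neither property involves the loss. The criteria for demographic parity and equalized odds share a proof because both metrics pass from $W$ to any function of $W$, and neither conditions on a node between $A$ and $V$. Calibration conditions on the predictor itself, so it has neither feature.

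Two limitations remain. The calibration equivalence needs hypotheses beyond the published ones, and we do not claim that ours are the weakest possible. Also, faithfulness of a predictor is a strong assumption. In graph (a), with $W$ a uniform bit and $V$ as in the examples, $W\oplus V$ satisfies demographic parity although it changes whenever $A$ does. Training a model to meet a metric can produce such cancellations, so Theorem~\ref{thm:group} is consistent with the warnings in \cite{fawkes,silva}.

\appendix
\section{Proofs}

\thmrisk*
\begin{proof}
\emph{Reweight.} A fair $f$ has $f(X)=f(W,V(0))$ almost surely, and $V(0)$ is independent of $(W,Y,S)$ under $Q$. Hence, for fair $f$,
\[
R_P(f)=\E_Q[s\,\ell(f(X),Y)],\qquad s=\frac{Q(S=1\mid W,Y)}{Q(S=1)}.
\]
Under $Q$, the class $A$ and the noise of $S$ are independent of $(W,Y)$. So $s$ is a function of $Y$ in case 1 and of $W$ in case 2. In case 1, $s(y)=P(Y=y)/Q(Y=y)=1$, and $f^*$ therefore minimizes $R_Q$ among fair predictors.

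\emph{Splice.} The same conclusion holds in case 2. Put $r_f(W)=\E_Q[\ell(f(X),Y)\mid W]$, so that $R_Q(f)=\E_Q[r_f]$ and, for fair $f$, $R_P(f)=\E_Q[s\,r_f]$. Suppose a fair $g$ had $r_g<r_{f^*}$ on a set of values of $W$ with positive $Q$-probability. Using $g$ on that set and $f^*$ elsewhere gives a fair predictor. Its training risk is strictly below that of $f^*$, because $s>0$ and $R_P(f^*)<\infty$. This is impossible, so $R_Q(f^*)\le R_Q(g)$ for every fair $g$.

\emph{Freeze.} Let $f$ be any predictor. For each fixed $v$, the predictor $f_v(X)=f(W,v)$ is fair. Since $V$ is independent of $(W,Y)$ under $Q$,
\[
R_Q(f)=\int R_Q(f_v)\,Q(V\in dv)\ \ge\ R_Q(f^*).\qedhere
\]
\end{proof}

\lemsound*
\begin{proof}
Put $C=Z\cup S$. Definition~\ref{def:sep} also applies to walks, one visit at a time, and a shortest open walk between two nodes is a path. Indeed, if an endpoint repeats, we can truncate the walk. If an interior node $m$ repeats, we can delete the stretch between two visits. Should $m$ then be a non-collider, it was one at one of those visits. Should it be a collider, following the arrows forward from the first visit leads to a collider of the old walk, which is $m$ or a descendant of $m$. In both cases $m$ does not block. So there is no open walk from $x$ to $y$.

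For $t\in\{x,y\}\cup C$, let $N(t)$ consist of $t$ and the nodes with a directed path to $t$ that meets $C$ nowhere except possibly at $t$. Nodes of $S$ have no children, so substituting the structural equations expresses $t$ as a function of $Z$ and the noises of $N(t)$. For $t=Z$, those noises alone suffice, by acyclicity.

Link distinct $t,t'$ when $N(t)$ and $N(t')$ share a node $m$. Then $m\notin C$, and there is a walk $t\leftarrow\cdots\leftarrow m\to\cdots\to t'$ whose interior avoids $C$ and which points into each endpoint that lies in $C$. A shortest chain of links from $x$ to $y$ would have its intermediate terms in $C$, and joining its walks would give an open walk. Hence no such chain exists.

Let $U'$ collect the noises of $N(t)$ for all $t$ reachable from $x$ by links, and let $U''$ collect all other noises. These vectors are independent under $Q$, and $Z$ is a function of one of them. Their law given $Z=z$ is therefore still a product. Given $Z=z$, the event $S=1$ is the intersection of an event about $U'$ and an event about $U''$, so conditioning on it leaves a product law. Finally, given $Z=z$, the node $x$ is a function of $U'$ and $y$ is a function of $U''$.
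\end{proof}

\thmgroup*
\begin{proof}
Take $Z=\emptyset$ for part 1 and $Z=Y$ for part 2. Both parts follow once we show that, for faithful $f$,
\[
f(X)\perp A\mid Z\quad\Longleftrightarrow\quad f\text{ is fair and }W\dsep A\mid Z,S.
\]
If the right side holds, then $W\perp A\mid Z$ by Lemma~\ref{lem:sound}, and $f(X)$ is a function of $W$. If the left side holds, then $B\dsep A\mid Z,S$ by faithfulness. A directed path from $A$ to $V$ avoids $Y$ and $S$, so it is open and $V\notin B$. Thus $B=\{W\}$, which gives the right side.

In part 3 we have $B=\{W\}$, so calibration implies the separation by faithfulness. Conversely, the separation and Lemma~\ref{lem:sound} give $P(Y=1\mid W,A)=P(Y=1\mid W)=h(f(X))$ for some function $h$. As $f(X)$ is a function of $W$, the tower property gives $P(Y=1\mid f(X),A)=h(f(X))$, which is calibration.
\end{proof}

\corfitted*
\begin{proof}
By part 3 of Theorem~\ref{thm:group}, the fair members of $\mathcal F$ are calibrated exactly when the separation holds. It remains to show that no unfair member is calibrated.

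Suppose $f\in\mathcal F$ is unfair and calibrated. Then $V\in B$ and $Y\dsep A\mid B,S$. Put $B'=B\setminus\{V\}$. An open path from $Y$ to $V$ given $B'\cup S$ would end with an arrow into $V$, since $V$ has no children. Continue it backward along a directed path from $A$ to $V$, which avoids $W$ and $S$. This makes $V$ a collider and gives an open walk from $Y$ to $A$ given $B\cup S$. As in the proof of Lemma~\ref{lem:sound}, there is then an open path, which is impossible.

Hence $Y\dsep V\mid B',S$. By Lemma~\ref{lem:sound}, $f(X)=P(Y=1\mid B')$ is $P$-almost surely a function of $W$. Since $Q(S=1\mid X)>0$, the same holds $Q$-almost surely. So $f$ is fair, a contradiction.
\end{proof}

\end{document}
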